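# Which Local Polynomial Estimators Are Partially Polynomial Estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu's partially polynomial estimator (PPE) for regression discontinuity designs was motivated as a reparametrization of the local polynomial estimator (LPE). We ask when this holds literally, to first order. Call an LPE *reproducible* if its equivalent kernel is an $L^2$ limit of equivalent kernels of PPEs of a fixed order. Kernels are symmetric, compactly supported and of bounded variation; the LPE kernel is nonnegative, while the PPE kernel is free and may be signed. We show that an LPE of order $p$ is reproducible exactly when the sine transform of its equivalent kernel changes sign $\lfloor p/2\rfloor$ times. For odd $p$ the leading bias is then reproduced too. Every local linear estimator with a unimodal kernel is reproducible by Porter's partially linear estimator. Conversely, every partially linear estimator with a log-concave kernel has the equivalent kernel of a local linear estimator. For the kernels $(1-|u|)_+^a$, all orders are reproducible if and only if $a\ge1$, so the triangular kernel is the borderline case. For the uniform kernel, the reproducible orders are exactly $0,\dots,7$, $9$ and $12$.

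## 1 Introduction

Two constructions are used to estimate a jump in the regression discontinuity (RD) design. The first fits a polynomial on each side of the cut-off. This is the LPE of Hahn, Todd and van der Klaauw (2001) and Porter (2003), and its order-one version is the local linear estimator (LLE). The second subtracts a trial jump, smooths across the cut-off, and chooses the jump that gives the best fit. This is the partially linear estimator (PLE) of Porter (2003), which builds on Robinson (1988); see also Eubank and Speckman (1994). Yu (2016) lets derivatives jump as well and obtains the PPE. We follow the working paper version of that article.

Yu motivates the PPE by threshold regression, where the two constructions parametrize the same least squares problem. He notes that after localization they have different asymptotic properties, and the published version attributes this to a relocalization effect. Swartzentruber and Kaizar (2025) compare the PLE and the LLE by simulation and treat them as competing methods. These comparisons take the kernels as given. But both constructions are families indexed by a kernel, so one can ask: *given an LPE, is there a PPE, perhaps with another kernel, that is the same estimator to first order?* To our knowledge this question has not been considered.

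The closest result answers the corresponding question for the LPE. Building on Müller (1987), Sidorenko and Riedel (1993) show that linear weights reproducing polynomials of degree $p$ come from a local polynomial fit with nonnegative weights exactly when they change sign at most $p$ times. Our Theorem 1 is a counterpart for the PPE, with sign changes counted in the frequency domain. The main work is to count them for actual LPEs. Theorem 2 does so for every unimodal kernel when $p\le1$. Theorem 3 treats the kernels $(1-|u|)_+^a$ at higher orders. Its proof is a count of zeros of Fourier transforms of beta densities. Cho and Park (2021) study such zeros, and the cases $p\le1$ of Theorem 3 are positivity statements of the kind they consider.

We work with the sharp design and put the cut-off at zero, so $\pi$ has its usual meaning. The sample is i.i.d. with

$$y_i=m(x_i)+\alpha d_i+\varepsilon_i,\qquad d_i=1(x_i\ge0),\qquad E[\varepsilon_i\mid x_i]=0,$$

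where $m$ is continuous at zero and $\alpha$ is the treatment effect.

Section 2 contains the results, Section 3 discusses their use and limits, and Section 4 concludes. Appendix A has the proofs and Appendix B the lemmas.

Some notation is used throughout. A *kernel* is an even, compactly supported function of bounded variation that is not almost everywhere zero. We write $\mathbf u_p=(1,u,\dots,u^p)^\top$, $e_1=(1,0,\dots,0)^\top$, $r=\lfloor p/2\rfloor$ and $\hat g(\xi)=\int g(u)e^{-i\xi u}du$. For an odd function $w$,

$$\mu_j(w)=\int_0^\infty u^jw(u)\,du,\qquad S_w(\xi)=\int_0^\infty w(u)\sin(\xi u)\,du.$$

The norm $\|\cdot\|$ is that of $L^2(0,\infty)$, so $\|S_w\|^2=\frac\pi2\|w\|^2$. Sign changes are counted on $(0,\infty)$.

## 2 Reproducing the Local Polynomial Estimator

We first define the equivalent kernels, then connect them with the estimators, and finally determine when they agree.

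### 2.1 Construction of the Equivalent Kernels

The LPE of order $p$ with kernel $k\ge0$ and bandwidth $h$ is the difference of the intercepts of two one-sided polynomial fits with weights $k(x_i/h)$. Its equivalent kernel $w$ is odd. On $(0,\infty)$ it is the unique product of $k$ and a polynomial of degree at most $p$ such that

$$\mu_j(w)=1(j=0),\qquad 0\le j\le p.\tag{1}$$

A PPE has a jump order $q$, a smoothing order $\bar q\ge q$, and a kernel $\ell$ supported in some $[-M,M]$. As in Yu (2016), $\ell$ may be signed. We require $\Gamma=\int\mathbf u_{\bar q}\mathbf u_{\bar q}^\top\ell(u)\,du$ to be nonsingular. Subtract $(\alpha+\beta_1x_i+\dots+\beta_qx_i^q)d_i$ from $y_i$ and smooth the result by a local polynomial of order $\bar q$ with kernel $\ell(\cdot/h)$. The PPE minimizes the sum of squared residuals over $(\alpha,\beta)$. Residuals at $|x_i|>Mh$ do not depend on $(\alpha,\beta)$ and are dropped. The PLE is the case $q=\bar q=0$.

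Let $K(u)=e_1^\top\Gamma^{-1}\mathbf u_{\bar q}\,\ell(u)$ be the interior equivalent kernel of the smoother. For $0\le j\le q$ put

$$g_j(u)=u^j1(u\ge0),\qquad\varphi_j=g_j-K*g_j,\qquad N=\Big(\int\varphi_i\varphi_j\Big)_{0\le i,j\le q}.$$

The equivalent kernel of the PPE is

$$w=\Phi-K*\Phi,\qquad\Phi=e_1^\top N^{-1}(\varphi_0,\dots,\varphi_q)^\top.\tag{2}$$

By Lemma 2, this $w$ is odd and

$$S_w(\xi)=\{1-\hat K(\xi)\}^2\,\xi^{-1}B(\xi^{-2})\tag{3}$$

for a polynomial $B$ of degree at most $\lfloor q/2\rfloor$.

### 2.2 Connection with the Estimators

**Assumption F:** $x_i$ has a density $f$ that is continuous and positive at zero.

**Assumption M:** For some $c>0$, $m$ is $p+1$ times continuously differentiable on each of $[-c,0]$ and $[0,c]$.

**Assumption E:** $E[\varepsilon_i^2\mid x_i=x]$ has finite positive one-sided limits $\sigma_\pm^2$ at zero.

**Assumption B:** $h\to0$ and $nh\to\infty$.

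**Proposition 1.** *Let Assumptions F, M, E and B hold. Let $\hat\alpha$ be an LPE or a PPE with equivalent kernel $w$, and put $U_n(w)=\{nhf(0)\}^{-1}\sum_iw(x_i/h)\varepsilon_i$.*

*(a) $\hat\alpha$ is a linear function of the $y_i$, and the contribution of the errors to it is $U_n(w)+o_p((nh)^{-1/2})$.*

*(b) For an LPE of order $p$, or a PPE with $q=p$,*

$$\hat\alpha-\alpha=U_n(w)+h^{p+1}\mu_{p+1}(w)\frac{m^{(p+1)}(0+)+(-1)^pm^{(p+1)}(0-)}{(p+1)!}+o_p\big((nh)^{-1/2}+h^{p+1}\big).$$

*(c) For a PLE, $\hat\alpha-\alpha=U_n(w)+o_p((nh)^{-1/2})$, provided that $p=1$ in Assumption M, $f$ is Lipschitz near zero, and $nh^5\to0$.*

The variance of $\sqrt{nh}\{U_n(w_1)-U_n(w_2)\}$ tends to $(\sigma_+^2+\sigma_-^2)\|w_1-w_2\|^2/f(0)$. This suggests the following definition.

**Definition.** An LPE is *reproducible* if, for some fixed $q$, its equivalent kernel is an $L^2$ limit of equivalent kernels of PPEs with jump order $q$.

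The kernel $\ell$ and the order $\bar q$ may vary along the sequence. Since $M$ is arbitrary, a ratio of bandwidths is absorbed in $\ell$. Section 3.1 explains why a limit is needed.

### 2.3 Main Results

**Theorem 1.** *Let $w$ be the equivalent kernel of an LPE of order $p$. Then $S_w$ changes sign at least $r=\lfloor p/2\rfloor$ times, and the following are equivalent.*

*(a) The LPE is reproducible.*

*(b) $S_w$ changes sign exactly $r$ times.*

*(c) There are PPEs with $q=\bar q=p$ and infinitely differentiable kernels whose equivalent kernels satisfy $\|w_j-w\|\to0$ and, when $p$ is odd, $\mu_{p+1}(w_j)\to\mu_{p+1}(w)$.*

So if PPEs of order $p$ cannot reproduce the LPE, no larger fixed order can. If they can, Proposition 1 gives, for each $\epsilon>0$, a PPE with

$$\limsup_{n\to\infty}P\big(\sqrt{nh}\,|\hat\alpha_{\rm PPE}-\hat\alpha_{\rm LPE}|>\epsilon\big)<\epsilon.$$

This requires $nh^{2p+3}=O(1)$ for odd $p$, which covers MSE-optimal bandwidths, and $nh^{2p+3}\to0$ for even $p$. Undersmoothing is needed for even $p$ because $\mu_{p+1}$ then vanishes for the PPE (Lemma 2) but not for the LPE (Lemma 3).

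**Theorem 2.** *(a) If $k$ is nonincreasing on $(0,\infty)$, the LPEs of orders $0$ and $1$ are reproducible. The approximating estimators can be taken to be PLEs, with possibly signed kernels.*

*(b) If a PLE has a log-concave kernel, its equivalent kernel is exactly that of an LLE with a nonnegative kernel.*

Part (b) covers the uniform, triangular, Epanechnikov and biweight kernels. Under the conditions of Proposition 1(c), such a PLE and its matching LLE differ by $o_p((nh)^{-1/2})$.

**Theorem 3.** *Let $k(u)=(1-|u|)^a1(|u|\le1)$ with $a\ge0$.*

*(a) If $a\ge1$, the LPE of every order is reproducible.*

*(b) If $0\le a<1$, only finitely many orders are reproducible.*

*(c) If $a=0$, the LPE of order $p$ is reproducible if and only if $p\le7$, $p=9$ or $p=12$.*

The triangular kernel is the standard choice because of its optimality at a boundary (Cheng, Fan and Marron, 1997). It is also the last member of this family for which the reparametrization works at all orders. The uniform kernel is the one used in Yu's threshold regression argument, and for it the reparametrization fails at all but ten orders. Table 1 collects the results.

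| Kernel of the LPE | Reproducible orders |
|---|---|
| Nonincreasing on $(0,\infty)$ | at least $0$ and $1$ |
| $(1-\lvert u\rvert)_+^a$, $a\ge1$ | all |
| $(1-\lvert u\rvert)_+^a$, $0<a<1$ | finitely many |
| Uniform | $0,\dots,7,\ 9,\ 12$ |
| Zero near the cut-off (Section 3.2) | none |

Table 1: Local Polynomial Estimators That the PPE Reproduces

## 3 Discussions

### 3.1 Practical Issues

The proofs identify the matching kernels. If $S_w$ changes sign exactly at $\xi_1,\dots,\xi_r$, the PPE kernels should make $(1-\hat K)^2$ approach a multiple of $\xi S_w(\xi)/\prod_i(1-\xi_i^2/\xi^2)$. For the triangular LLE, $w(u)=6(1-u)(1-2u)$ on $(0,1)$, and the target is

$$\{1-\hat K(\xi)\}^2=1+\frac{\sin\xi}{\xi}-\frac{4(1-\cos\xi)}{\xi^2}.$$

No single PPE with a continuous kernel has this $w$. For $q\le1$, its $w'$ on $(0,\infty)$ is a multiple of $2K-K*K$, the twicing kernel of Stuetzle and Mittal (1979). That function is continuous, whereas our $w'$ jumps at $u=1$. For $q\ge2$ it has $\mu_2=0$, whereas our $\mu_2\neq0$.

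In the other direction the match is exact. For example, the PLE with the uniform kernel on $[-1,1]$ has the equivalent kernel of the LLE with

$$k(u)=\big(|u|+2+2\sqrt2\big)1(|u|\le1)+\frac{(2-|u|)^2}{|u|+2-2\sqrt2}\,1(1<|u|\le2).$$

Hence, in the setting of Proposition 1(c), any first-order difference between this PLE and a conventional LLE comes from the choice of kernel and bandwidth.

### 3.2 Extensions

We note two limits of the correspondence.

First, Theorem 2(a) needs some shape condition. If $k$ vanishes near zero, as in a donut design, no order is reproducible. Suppose $S_w$ had finitely many sign changes $\xi_i$. Then $V(\xi)=\xi S_w(\xi)\prod_i(\xi^2-\xi_i^2)$ would have one sign on $\mathbb R$. But $V$ is the Fourier transform of a linear combination of derivatives of $w$, which vanishes near zero. Thus $\int V|\hat g|^2=0$ for smooth $g\ne0$ with small support, forcing $V=0$.

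Second, the results concern $\hat\alpha$ alone. PPEs with $q=1$ cannot reproduce an LLE's estimates of the jump and of the change in slope together. For a PPE, the equivalent kernel $\tilde w$ of $\hat\beta_1$ is a multiple of $\varphi_1-K*\varphi_1$. So $\tilde w'=cw$ for a constant $c$, and this relation survives $L^2$ limits. For the LLE, $\tilde w$ is a multiple of $(u-\bar u)k(u)$, where $\bar u$ is the mean of $k$ on $(0,\infty)$. Then $\tilde w'=cw$ is a regular linear differential equation for $\tilde w$ on $(\bar u,\infty)$. Compact support forces $k=0$ there, which is impossible.

## 4 Conclusion

Whether an LPE is a limit of PPEs depends on the number of sign changes of one sine transform. For local linear estimation with a unimodal kernel it always is. At higher orders the answer depends on the kernel: always for the triangular kernel, and at exactly ten orders for the uniform kernel. We have not classified other kernels, such as the Epanechnikov kernel, for $p\ge2$. Nor have we measured the distance to the nearest PPE when reproduction fails.

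## Appendix A: Proofs

### Proof of Proposition 1

We treat the PPE. The LPE is handled in the same way, with one moment matrix on each side.

Let $\mathbb M_n=\{nhf(0)\}^{-1}\sum_i\delta_{x_i/h}$. Let $\eta_n$ be the supremum of $|\mathbb M_n(I)-|I||$ over intervals $I\subset[-2M,2M]$. Conditioning on the number of points in the window and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\eta_n=O_p\big((nh)^{-1/2}\big)+O\Big(\sup_{|x|\le2Mh}|f(x)-f(0)|\Big)=o_p(1).$$

Integrals over $[-2M,2M]$ against $\mathbb M_n$ and against Lebesgue measure differ by $O(\eta_n)$. This is uniform over integrands with bounded supremum and total variation.

Uniformly in $|u|\le M$, the smoother's moment matrix at $uh$ is therefore $\Gamma+O(\eta_n)$. Its weights against $\mathbb M_n$ are $K_n(u,v)=K(v-u)+O_p(\eta_n)$. So the residualized regressors are $\varphi_j+O_p(\eta_n)$, and their Gram matrix is $N+O_p(\eta_n)$. Let $\Phi_n=\Phi+O_p(\eta_n)$ be the sample version of $\Phi$, set to zero outside $[-M,M]$. The normal equations give $\hat\alpha=\int w_n\,y\,d\mathbb M_n$ with

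$$w_n(v)=\Phi_n(v)-\int\Phi_n(u)K_n(u,v)\,d\mathbb M_n(u)=w(v)+O_p(\eta_n),$$

uniformly on $[-2M,2M]$, and $w_n=0$ elsewhere.

Given the design, $\int(w_n-w)\varepsilon\,d\mathbb M_n$ has mean zero and variance $O_p(\eta_n^2/(nh))$. This proves (a). The estimator returns the jump exactly when $y$ is a polynomial of degree at most $q$ on each side. One-sided Taylor expansions of $m$ then give (b). For (c), Lemma 2 gives $\mu_1(w)=0$, so the conditional bias is $O_p(h\eta_n+h^2)$. Since $\eta_n=O_p((nh)^{-1/2}+h)$, this is $o_p((nh)^{-1/2})$. ∎

### Proof of Theorem 1

Write $S=S_w$. The lower bound is in Lemma 1, and (c) implies (a) by definition.

**(a) implies (b).** Let $w_j\to w$ come from PPEs with jump order $q$. Put $S_j=S_{w_j}$ and $R=\lfloor q/2\rfloor$. By (3) and Lemma 1, $S_j$ changes sign at exactly $R$ points $\xi_{j1},\dots,\xi_{jR}$, and $S_j\prod_i(\xi-\xi_{ji})\ge0$. Pass to a subsequence along which $S_j\to S$ almost everywhere and $\xi_{ji}\to\xi_i\in[0,\infty]$. Let $I=\{i:\xi_i>0\}$, let $J=|I|$, and put

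$$\tilde S_j(\xi)=S_j(\xi)\prod_{i\notin I}(1-\xi_{ji}^2/\xi^2).$$

Then $\tilde S_j\to S$ almost everywhere and in $L^2(\epsilon,\infty)$ for every $\epsilon>0$. Also $\tilde S_j\prod_{i\in I}\operatorname{sgn}(\xi-\xi_{ji})\ge0$. Hence $S$ has at most $J$ sign changes and has sign $(-1)^J$ near zero. By Lemma 3, $J\equiv r\pmod2$.

It remains to show $J\le r$, so assume $J\ge1$. Apply (10) to $S_j$ with $Q(z)=z^J\prod_{i\notin I}(1-\xi_{ji}^2z)$. This gives $\int_0^\infty\tilde S_j\,\xi^{-2J-1}d\xi=0$. Fix $0<\epsilon<\min_{i\in I}\xi_i$. For large $j$, $\tilde S_j$ has one sign on $(0,\epsilon)$, so

$$\int_0^\epsilon|\tilde S_j|\,\xi^{-2J-1}d\xi=\Big|\int_\epsilon^\infty\tilde S_j\,\xi^{-2J-1}d\xi\Big|.$$

The right side is bounded in $j$ by the Cauchy–Schwarz inequality. By Fatou's lemma, $|S|\xi^{-2J-1}$ is integrable near zero. Lemma 3 gives $|S|\ge c\,\xi^{2r+3}$ there, so $J\le r+1$. By parity, $J\le r$.

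**(b) implies (c).** Let $\xi_1,\dots,\xi_r$ be the sign changes, and put

$$W(\xi)=\xi S(\xi)\Big/\prod_i(1-\xi_i^2/\xi^2).$$

This function is even and real analytic, and it is nonnegative by Lemma 1. Since $w$ has bounded variation, $\xi S$ is bounded. Together with Lemma 3 this gives $W\le C\min(1,\xi^{2p+2})$. In the notation of Lemma 4, $S=S^W$. We approximate $W$ in two steps.

*Step 1.* Take smooth even functions $0\le\chi_j<1$, compactly supported in $\mathbb R\setminus\{0\}$, with $\chi_j\to1$ pointwise off zero. Put

$$V_j=\chi_jW+(1-\chi_j)(1-e^{-\xi^2})^{2r+2}.$$

Then $V_j\to W$ pointwise and $V_j\le C\min(1,\xi^{2p+2})$, with $C$ independent of $j$. Also $V_j>0$ off zero, and $\sqrt{V_j}=(1-e^{-\xi^2})^{r+1}$ near zero and near infinity. So $1-\sqrt{V_j}$ is the Fourier transform of an even Schwartz function $L$. Its moments $\gamma_i=\int u^iL$ satisfy $\gamma_0=1$, $\gamma_1=\dots=\gamma_{2r+1}=0$ and $\gamma_{2r+2}\ne0$.

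*Step 2.* Fix $j$. The matrix $(\gamma_{2i+2l})_{0\le i,l\le r}$ has first row and column $e_1$. Its remaining block is anti-triangular with nonzero anti-diagonal, so the matrix is nonsingular.

Let $\chi\ge0$ be smooth, even and compactly supported, with $\chi(0)=1$. Put $\ell_t=L\chi(\cdot/t)+\epsilon_t\chi$. For $\bar q=p$, $\det\Gamma$ is a polynomial in $\epsilon_t$ with nonzero leading coefficient. We can therefore choose $\epsilon_t\to0$, as $t\to\infty$, with $\Gamma$ nonsingular.

The interior kernel $K_t$ of $\ell_t$ depends only on the even block of $\Gamma$, and that block converges to the matrix above. Hence $\int(1+u^{2r+2})|K_t-L|\to0$. The moments of $K_t$ of orders $1,\dots,2r+1$ vanish. It follows that $(1-\hat K_t)^2\to V_j$ pointwise, under a common bound $C_j\min(1,\xi^{4r+4})$.

By Lemmas 1 and 2, the PPE with kernel $\ell_t$ has sine transform $S^V$ with $V=(1-\hat K_t)^2$. Apply Lemma 4 to each step and take a diagonal sequence. This gives $\|w_j-w\|\to0$. For odd $p$, (9) turns the last assertion of Lemma 4 into $\mu_{p+1}(w_j)\to\mu_{p+1}(w)$. ∎

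### Proof of Theorem 2

**(a)** By Lemma 2, a PPE with $q=\bar q=1$ has the same equivalent kernel as the PLE with the same $\ell$. By Theorem 1 it is thus enough to show $S_w\ge0$.

Write $k(u)=\kappa((u,\infty))$ for almost all $u>0$, where $\kappa$ is a finite positive measure. For $p=0$, $\xi S_w$ is a positive multiple of $\int(1-\cos\xi b)\,d\kappa(b)\ge0$, which is the classical argument. For $p=1$, $S_w(\xi)$ is a positive multiple of

$$\int_0^\infty u^2k\int_0^\infty k\sin\xi u-\int_0^\infty uk\int_0^\infty uk\sin\xi u=\frac16\iint b^2c^2\,T(\xi b,\xi c)\,d\kappa(b)\,d\kappa(c),$$

where

$$T(b,c)=\frac{2b+(3c-2b)\cos c-3\sin c}{c^2}.$$

It suffices to show $T(b,c)+T(c,b)>0$ for $0<b\le c$.

Suppose $b\le\pi$. With $U(b)=2(1-\cos b)/b^2$,

$$T(b,c)+T(c,b)=T(b,b)+T(c,c)+(c-b)\{U(b)-U(c)\}.$$

The first two terms are positive by the Cusa–Huygens inequality $b>3\sin b/(2+\cos b)$. This holds for all $b>0$, since the difference of its two sides has derivative $(1-\cos b)^2/(2+\cos b)^2$. The last term is nonnegative because $U$ decreases on $(0,\pi]$ and $U\le U(\pi)$ on $[\pi,\infty)$.

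Suppose $b>\pi$, and let $t=c/b\ge1$. Bounding sines and cosines by one and using $b>3$ gives

$$T(b,c)>\frac{3(b-c)}{c^2},\qquad T(c,b)>\frac{\min\{4(c-b),2b\}}{b^2}.$$

Thus $b\{T(b,c)+T(c,b)\}>\min\{4(t-1),2\}-3(t-1)/t^2$. The right side is nonnegative, since $3(t-1)/t^2\le\min\{3(t-1),3/4\}$.

**(b)** Here $K$ is an even log-concave density with support $[-M,M]$. Let $\bar F$ and $\bar H$ be the upper tail functions of $K$ and $K*K$. By (2), $w$ is a positive multiple of $2\bar F-\bar H$ on $(0,\infty)$. We claim that $\bar H/\bar F$ is nondecreasing on $(0,M)$.

Fix $x\in(0,M)$. Put $\rho=K(x)/\bar F(x)$ and $D=\rho\bar F-K$. The claim amounts to

$$\rho\bar H(x)-(K*K)(x)=\int K(z-x)D(z)\,dz\ge0.$$

A log-concave density has a nondecreasing hazard rate, so $D\ge0$ on $(0,x)$. The range $z>x$ contributes $\int_0^\infty K(v)D(x+v)\,dv$. After integration by parts, the range $z<0$ contributes the same amount plus $K(x)/2$. The integral is therefore at least

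$$\int_0^\infty K(v)\{K(x)+2D(x+v)\}\,dv.$$

Since $K$ is nonincreasing on $(0,\infty)$, it suffices to show that $\int_0^t\{K(x)+2D(x+v)\}\,dv\ge0$ for every $t>0$.

Let $c=\int_0^tK(x+v)\,dv/K(x)$, so that $c\le\min(t,1/\rho)$. From $\rho\bar F(x+v)\ge K(x)(1-\rho v)$ we get

$$\int_0^t\rho\bar F(x+v)\,dv\ge K(x)(c-\rho c^2/2)\ge K(x)c/2.$$

The required integral is then at least $K(x)(t+c-2c)\ge0$. This proves the claim.

The ratio $\bar H/\bar F$ runs from $1$ to $\infty$ on $(0,M)$, and $w\le0$ beyond $M$. So there is $u_0\in(0,M)$ with $w(u_0)=0$ and $(u_0-u)w(u)\ge0$ for all $u>0$. Following the factorization of Sidorenko and Riedel (1993), put $k(u)=w(|u|)/(1-|u|/u_0)\ge0$. For $u>0$ this equals $-u_0\int_0^1w'(u_0+t(u-u_0))\,dt$, so $k$ has bounded variation. Now $w$ is $k$ times a linear function on $(0,\infty)$, and it satisfies (1) with $p=1$ by Lemma 2. It is therefore the equivalent kernel of the LLE with kernel $k$. ∎

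### Proof of Theorem 3

Put $\nu=p+1$. Let $\mathcal E$, $E$ and $\phi$ be as in Lemma 5. Then $S_w=|E|\sin\phi$, and $\phi$ runs from $\nu\pi/2$ to $0$. Sign changes of $S_w$ are crossings of multiples of $\pi$ by $\phi$. Each of the levels $\pi,2\pi,\dots,r\pi$ is crossed downward at least once. By Theorem 1, the LPE is reproducible exactly when there are no further crossings.

**(a)** Let $F(s)=\int_0^1u^{\nu-1}(1-u)^{\nu+a}e^{-su}du$. Integrating the $u$-derivative of $u^\nu(1-u)^{\nu+a+1}e^{-su}$ gives

$$sF''+(2\nu+a+1+s)F'+\nu F=0.$$

By (11), $\mathcal E=s^\nu F/p!$. With $\lambda=\nu(\nu+a)$, it follows that

$$\xi^2E''+\xi(a+1+i\xi)E'=\lambda E.$$

Write $E'\bar E=X+iY$ and $Z=|E'|^2$, so that $Y=|E|^2\phi'$. The equation gives

$$Y'=-\frac{a+1}{\xi}Y-X,\qquad Z'=-\frac{2(a+1)}{\xi}Z+\frac{2\lambda}{\xi^2}X.$$

Eliminating $X$ gives $\{\xi^{a+1}(-2\lambda Y-\xi^2Z)\}'=(a-1)\xi^{a+2}Z$. Integrating from zero,

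$$-2\lambda|E(\xi)|^2\phi'(\xi)=\xi^2|E'(\xi)|^2+(a-1)\,\xi^{-a-1}\int_0^\xi t^{a+2}|E'(t)|^2dt.\tag{4}$$

(For $a=1$ this is a form of the variable phase equation for Riccati–Bessel functions; see Calogero, 1967.) If $a\ge1$, the right side of (4) is positive except at isolated points. So $\phi$ is strictly decreasing and there are exactly $r$ crossings.

**(b)** In (11) with $s=i\xi$, deform $[0,1]$ into the rays $u=-it/\xi$ and $u=1-it/\xi$, $t>0$. Let $Z_b$ denote a gamma variable with shape $b$ and unit scale. We obtain

$$E(\xi)=G(\xi)+\omega\,\frac{\Gamma(\nu+a+1)}{\Gamma(\nu)\,\xi^{a+1}}\,e^{-i\xi}H(\xi),\tag{5}$$

where $\Gamma(\cdot)$ is the gamma function, $|\omega|=1$, $\omega$ does not depend on $\xi$, and

$$G(\xi)=\mathbb E(1+iZ_\nu/\xi)^{\nu+a},\qquad H(\xi)=\mathbb E(1-iZ_{\nu+a+1}/\xi)^{\nu-1}.$$

Let $\nu\to\infty$ with $x=\nu^2/\xi\in[\pi/2,3\pi/2]$. For either gamma variable $Z$, we have $Z/\nu\to1$ in probability. The integrands are bounded by $\exp(CZ/\nu)$, whose moments stay bounded. Hence, uniformly in $x$,

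$$G\to e^{ix},\qquad H\to e^{-ix},\qquad G'(\xi)=O(\nu^{-2}).$$

So there are points $\xi_\nu$ with $\operatorname{Im}G(\xi_\nu)=0$ and $\nu^2/\xi_\nu\to\pi$. Since $a+1<2$, (5) gives, uniformly for $0\le v\le4\pi$,

$$E(\xi_\nu+v)\to-1,\qquad(\nu/\pi)^{a+1}S_w(\xi_\nu+v)=-\operatorname{Im}\big(\omega e^{-i\xi_\nu}e^{-iv}\big)+o(1).$$

For large $\nu$, $\phi$ thus crosses a single level at least three times on this interval. At least $r-1$ other levels are crossed elsewhere, so there are at least $r+2$ crossings.

**(c)** Let $\psi_p(t)=\sqrt{\pi t/2}\,J_{p+1/2}(t)$, with positive zeros $z_{p,1}<z_{p,2}<\cdots$. Put

$$d_{p,j}=(p/2+j)\pi-z_{p,j}.$$

By (12), $\phi(2t)=\nu\pi/2-t+\theta(t)$, where $\theta$ is the continuous argument of $\psi_p+i\psi_{p+1}$ with $\theta(0+)=0$. The recurrences $\psi_p'=\nu\psi_p/t-\psi_{p+1}$ and $\psi_{p+1}'=\psi_p-\nu\psi_{p+1}/t$ give

$$\theta'=1-\frac\nu t\sin2\theta.$$

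So $\theta$ passes each positive multiple of $\pi/2$ once, upward. Thus $\theta(z_{p,j})=(j-\frac12)\pi$ and $\theta(z_{p+1,j})=j\pi$.

It follows that $\phi(2t)$ increases from $d_{p,j}$ to $d_{p+1,j}$ on each interval $[z_{p,j},z_{p+1,j}]$ and decreases elsewhere. In particular $0=d_{0,j}<d_{1,j}<d_{2,j}<\cdots$. Further crossings occur exactly when some level is crossed upward. So the LPE fails to be reproducible exactly when

$$d_{p,j}<l\pi<d_{p+1,j}\quad\text{for some integers }j,l\ge1.\tag{6}$$

Let $\tau_p$ be as in Lemma 6. For $p\ge8$, (6) holds with $l=1$ exactly when

$$\tau_p<j-1<\tau_{p+1}\quad\text{for some integer }j\ge1.\tag{7}$$

The bounds in that lemma give

$$
\begin{gathered}
\tau_8<-0.10,\quad 0.15<\tau_9<0.31,\quad 0.67<\tau_{10}<0.83,\\
1.28<\tau_{11}<1.44,\quad 2.003<\tau_{12}<2.16,\quad 2.82<\tau_{13}<2.98,\\
3.73<\tau_{14}<3.89,\quad 4.75<\tau_{15}<4.91,\quad 5.87<\tau_{16}.
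\end{gathered}\tag{8}
$$

We can now go through the orders.

- For $p\le7$, $d_{p+1,j}\le d_{8,j}<\pi$, so (6) fails.
- For $p=9$ and $p=12$, $d_{p+1,j}\le d_{13,j}<2\pi$, so only $l=1$ matters. By (8), (7) fails.
- For $p=8,10,11,13,14,15$, (7) holds with $j-1=0,1,2,3,4,5$ respectively.
- For $p\ge16$, $\tau_p>0$ and $\tau_{p+1}-\tau_p>(p+1)/\pi^2-0.65>1$, so (7) holds. ∎

## Appendix B: Lemmas

**Lemma 1.** *Let $w$ be odd, bounded and compactly supported. If $\mu_1=\mu_3=\dots=\mu_{2j-1}=0$, then*

$$\int_0^\infty S_w(\xi)\,\xi^{-2j-1}d\xi=\frac{(-1)^j\pi}{2\,(2j)!}\,\mu_{2j}(w).\tag{9}$$

*If $\mu_j(w)=1(j=0)$ for $0\le j\le2R$, then*

$$\int_0^\infty S_w(\xi)\,Q(\xi^{-2})\,\frac{d\xi}\xi=\frac\pi2Q(0)\quad\text{for all polynomials }Q\text{ of degree at most }R.\tag{10}$$

*In that case $S_w$ changes sign at least $R$ times. If it changes sign exactly at $\xi_1,\dots,\xi_R$, then $S_w\prod_i(\xi-\xi_i)\ge0$.*

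**Proof.** For $j=0$, (9) is Dirichlet's integral with bounded convergence. For $j\ge1$, let $P$ be the Taylor polynomial of the sine of degree $2j-1$. We may replace $\sin\xi u$ by $\sin\xi u-P(\xi u)$ in $S_w$. Fubini's theorem then applies, and $2j$ integrations by parts give $\int_0^\infty\{\sin t-P(t)\}t^{-2j-1}dt=(-1)^j\pi/\{2(2j)!\}$. This proves (9), and (10) follows.

The function $S_w$ is analytic and not identically zero. If it had fewer than $R$ sign changes $\xi_i$, then $Q(z)=z\prod_i(1-\xi_i^2z)$ would give an integrand of one sign with integral zero. For the last claim take $Q(z)=\prod_i(1-\xi_i^2z)$. ∎

**Lemma 2.** *Let $R=\lfloor q/2\rfloor$. The function $w$ in (2) is odd, satisfies (3), and has $\mu_j(w)=1(j=0)$ for $0\le j\le2R+1$. For a given $K$, it is the same for $q=2R$ and $q=2R+1$.*

**Proof.** The kernel $K$ is even and reproduces polynomials of degree $2R$, hence of degree $2R+1$. So $\varphi_0,\dots,\varphi_{2R+1}$ vanish outside $[-M,M]$. From $\varphi_j^{(j+1)}=j!(\delta_0-K)$ we get

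$$\hat\varphi_j=j!\,(1-\hat K)/(i\xi)^{j+1}.$$

The $\varphi_j$ are thus linearly independent, odd for even $j$, and even for odd $j$. Hence $N$ is nonsingular and $N_{ij}=0$ when $i+j$ is odd. So $\Phi$ involves only $\varphi_0,\varphi_2,\dots,\varphi_{2R}$ and is the same for both values of $q$. Now $-2iS_w=\hat w=(1-\hat K)\hat\Phi$ gives (3). Finally, $\mu_j(w)=\int wg_j=\int\Phi\varphi_j=1(j=0)$. ∎

**Lemma 3.** *For an LPE of order $p$, $(-1)^p\mu_j(w)>0$ for all $j>p$. Consequently, as $\xi\downarrow0$, $S_w(\xi)\sim(-1)^rc\,\xi^{2r+1}$ for even $p$ and $S_w(\xi)\sim(-1)^rc\,\xi^{2r+3}$ for odd $p$, with $c>0$.*

**Proof.** Let $\Pi$ be the projection onto polynomials of degree at most $p$ in $L^2((0,\infty),k\,du)$. Then $(\Pi g)(0)=\int_0^\infty wg$. The polynomial $u^j-\Pi u^j$ is orthogonal to that space, so it has at least $p+1$ positive zeros. It has at most $p+2$ terms. By Descartes' rule, all $p+2$ coefficients are nonzero and alternate in sign. Its constant term is $-\mu_j(w)$, which proves the first claim. The second follows by expanding the sine. ∎

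**Lemma 4.** *Let $V$ be measurable on $(0,\infty)$ and not almost everywhere zero, with $0\le V\le C\min(1,\xi^{2p+2})$. There is exactly one function $S^V=V\xi^{-1}B(\xi^{-2})$, with $B$ a polynomial of degree at most $r$, that satisfies (10) with $R=r$. If $V_j\to V$ pointwise and the $V_j$ obey the same bound, then $\|S^{V_j}-S^V\|\to0$. For odd $p$, also $\int_0^\infty S^{V_j}\xi^{-p-2}d\xi\to\int_0^\infty S^V\xi^{-p-2}d\xi$.*

**Proof.** Condition (10) is a linear system for the coefficients of $B$, with matrix $(\int_0^\infty V\xi^{-2-2i-2l}d\xi)_{0\le i,l\le r}$. This matrix is finite because $2p+2\ge4r+2$, and it is positive definite. By dominated convergence the matrices for $V_j$ converge, so the coefficients converge. For large $j$, $|S^{V_j}|\le C'\min(\xi^{2p+1-2r},\xi^{-1})$. Dominated convergence gives both limits, since $2p+1-2r=p+2$ for odd $p$. ∎

**Lemma 5.** *Let $k$ be as in Theorem 3. Put $\mathcal E(s)=1-\int_0^1w(u)e^{-su}du$ and $E(\xi)=\mathcal E(i\xi)$, so that $S_w=\operatorname{Im}E$. Then*

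$$\mathcal E(s)=\frac{s^{p+1}}{p!}\int_0^1u^p(1-u)^{p+a+1}e^{-su}du.\tag{11}$$

*If $a=0$, then, with $\psi_p(t)=\sqrt{\pi t/2}\,J_{p+1/2}(t)$,*

$$E(2t)=i^{p+1}e^{-it}\{\psi_p(t)+i\psi_{p+1}(t)\}.\tag{12}$$

*For all $a\ge0$, $E$ has no positive zeros. It has a continuous argument $\phi$ with $\phi(0+)=(p+1)\pi/2$ and $\phi(\infty)=0$.*

**Proof.** Let $P(u)=u^p(1-u)^{p+a+1}/p!$. As in Rodrigues' formula, $-P^{(p+1)}$ is $(1-u)^a$ times a polynomial of degree at most $p$. For smooth $g$, integration by parts gives

$$-\int_0^1P^{(p+1)}g=g(0)+(-1)^p\int_0^1Pg^{(p+1)}.$$

Polynomial $g$ shows that $w=-P^{(p+1)}$, and $g=e^{-su}$ gives (11). For (12), substitute $u=(1-v)/2$ and use Poisson's integral

$$\psi_p(t)=\frac{t^{p+1}}{2^{p+1}p!}\int_{-1}^1(1-v^2)^pe^{itv}dv,$$

integrating by parts once in the term with a factor $v$.

Next we show that $\mathcal E$ has no zeros in $\Omega=\{\operatorname{Re}s\ge0,\ s\ne0\}$. The argument is a continuous analogue of the familiar minimum phase property of least squares prediction filters. Let $e(u)=e^{-su}-\Pi(e^{-s\cdot})(u)$, with $\Pi$ as in Lemma 3. Then $e(0)=\mathcal E(s)$. Since $e'+se$ is a polynomial of degree at most $p$, it is orthogonal to $e$. Therefore $\int_0^1k\,(|e|^2)'=-2\operatorname{Re}(s)\int_0^1k|e|^2$. Integrating by parts,

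$$|\mathcal E(s)|^2=\int_{(0,1]}|e|^2\,d(-k)+2\operatorname{Re}(s)\int_0^1k|e|^2.$$

For $s\in\Omega$, $e$ is analytic and not identically zero. So the right side is positive if $\operatorname{Re}s>0$ or $a>0$. In the remaining case use (12): $\psi_p$ and $\psi_{p+1}$ have no common positive zero.

The set $\Omega$ is simply connected, so $\mathcal E$ has a continuous argument there that vanishes on the positive real axis. By (11), this argument is $(p+1)\arg s+o(1)$ as $s\to0$. It is $o(1)$ as $|s|\to\infty$, because $w$ has bounded variation and so $\mathcal E\to1$ uniformly. Restricting it to $s=i\xi$ gives $\phi$. ∎

**Lemma 6.** *Let $d_{p,j}$ be as in the proof of Theorem 3(c). For each $p\ge8$ there is a number $\tau_p$ such that $d_{p,j}-\pi$ has the sign of $\tau_p-(j-1)$ for all $j\ge1$. With $\tau_p^0=p(p+1)/(2\pi^2)-p/2$,*

$$\tau_p<\tau_p^0+0.25\quad(p\ge8),\qquad\tau_p>\tau_p^0+0.1\quad(p\ge9).$$

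*Moreover, $d_{13,j}<2\pi$ for all $j$.*

**Proof.** Put $L=p(p+1)$ and $x=L/t^2$. We use the modulus and phase of the Bessel functions (Abramowitz and Stegun, 1964, 9.2.17–9.2.21, 9.2.29 and 10.1.27). These give $\psi_p=\sqrt A\sin\vartheta$, where $\vartheta(0+)=0$, $\vartheta'=1/A$, $\vartheta(t)=t-p\pi/2+o(1)$ as $t\to\infty$, and

$$A=\sum_{i=0}^p\binom{2i}{i}\frac{x^i}{4^i}\prod_{l=0}^{i-1}\Big(1-\frac{l(l+1)}L\Big).\tag{13}$$

Hence $\vartheta(t)=t-p\pi/2+\delta(t)$, where $\delta(t)=\int_t^\infty(1-1/A)$ decreases strictly from $p\pi/2$ to $0$. Since $\vartheta(z_{p,j})=j\pi$, we have $d_{p,j}=\delta(z_{p,j})$.

Define $t_p$ by $\delta(t_p)=\pi$, and put $\tau_p=t_p/\pi-p/2$. Then $d_{p,j}-\pi$ has the sign of $t_p-z_{p,j}$. That is the sign of $\vartheta(t_p)-j\pi=\pi\{\tau_p-(j-1)\}$.

*Upper bounds.* For $x<1$, (13) gives $A\le(1-x)^{-1/2}$. So

$$1-\frac1A\le\frac x2+\frac{x^2}{2(1+\sqrt{1-x})^2},\qquad\delta(t)\le\frac L{2t}+\frac{L^2}{6t^3(1+\sqrt{1-x})^2}.$$

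Take $L\ge72$ and $t=L/(2\pi)+\pi/4$. Then $x\le(L/(4\pi^2)+1/4)^{-1}<1/2$, so $6(1+\sqrt{1-x})^2>16$. Since $L/t<2\pi$,

$$\delta(t)<\pi-\frac{\pi^2}{4t}+\frac{4\pi^2}{16t}=\pi.$$

Thus $\tau_p<\tau_p^0+0.25$.

For $p=13$ and $t=5.5\pi$ we have $x<3/4$, so $\delta(t)<\frac{10}9\cdot\frac{182}{11\pi}<2\pi$. Then $\vartheta(t)<\pi$, so every $z_{13,j}$ exceeds $t$, and $d_{13,j}<2\pi$.

*Lower bound.* For $L\ge90$, (13) gives $A\ge1+0.5x+0.36x^2+0.28x^3$. For $0\le x\le1/2$, the product of this polynomial with $1-0.5x-0.08x^2$ is

$$1+x^2\big(0.03+0.06x-0.1688x^2-0.0224x^3\big)\ge1.$$

So $1-1/A\ge0.5x+0.08x^2$ in that range. Take $t=L/(2\pi)+\pi/10$. Then $x<4\pi^2/90<1/2$ and $L/t>0.978\cdot2\pi$. Hence

$$\delta(t)\ge\frac L{2t}+\frac{0.08L^2}{3t^3}>\pi-\frac{0.1\pi^2}t+\frac{0.102\pi^2}t>\pi,$$

and $\tau_p>\tau_p^0+0.1$. ∎
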